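\documentclass[letterpaper, 10 pt, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Not}{Notation}
\newtheorem{Assumption}{Assumption}

\title{\LARGE \bf Doubly Exponential Convergence of Policy Iteration\\ in Almost Every Optimal Switching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The speed of policy iteration is analyzed for deterministic nonlinear systems with a continuous state, finitely many control modes, and an undiscounted infinite-horizon cost. The existing guarantee for such problems is the linear rate of value iteration. It is proved that, for every system that is Lipschitz near the origin and almost every $C^2$ utility function, policy iteration from an admissible policy reaches uniform accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ iterations. Examples show that `almost every' cannot be replaced with `every', and that the double logarithm cannot be improved. For homogeneous and discounted problems with countably many periodic points, superlinear convergence is proved for almost every cost, even within spaces of analytic costs. If the modes are contracting, the iteration generically terminates after finitely many steps. Finally, the results are carried over to multi-step look-ahead policy iteration.
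\end{abstract}

\section{Introduction}
This study explains why policy iteration (PI) needs far fewer iterations than value iteration (VI) in optimal switching of nonlinear systems.

The convergence of PI for deterministic undiscounted problems is analyzed in \cite{Heydari,Liu,Bertsekas}. Heydari \cite{Heydari}, whose formulation allows discrete control sets, shows that PI is never slower than VI and suggests that this comparison is far from tight. Granzotto et al.\ \cite{Granzotto} bound the error of the $i$th iterate by the initial error at the $i$th point of an optimal trajectory. Under exponential stability this gives a linear rate, but VI obeys the same bound.

Faster rates are usually derived by viewing PI as Newton's method \cite{Puterman,BertsekasNewton}. This has been done for linear quadratic regulation \cite{Hewer}, finite or discretized state spaces \cite{Santos,Bokanowski,Gargiani}, and nondegenerate diffusions \cite{Ito}. It does not cover deterministic switching on a continuum of states. There, the linearized Bellman operator is composition with the closed-loop map, and two different composition operators are at distance two in the operator norm induced by the supremum norm. The finite termination argument of \cite{Howard} fails as well, because the best two modes have arbitrarily close costs near a switching surface.

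A different mechanism is identified here. Information travels backward along an optimal trajectory. VI spends one iteration on each time step, while PI spends one only on the steps at which two modes are nearly tied. Ties cannot be removed by perturbing the cost, but it is shown that generically no optimal trajectory meets many of them in quick succession. This leads to doubly exponential convergence (Theorem \ref{Thm_Main}), uniformly in the state and without convexity or differentiability of the value function. Theorems \ref{Thm_Hom} and \ref{Thm_Finite} treat homogeneous and discounted problems, and Theorems \ref{Thm_Slow} and \ref{Thm_Sharp} establish sharpness.

Several ingredients have precedents. The use of action gaps appears in \cite{Farahmand}. The random perturbation argument descends from the isolation lemma \cite{MVV}, and random costs are used for a variant of PI on finite graphs in \cite{Loff}. Dimension counts limit the visits of an orbit to a boundary in \cite{Lindenstrauss}, and the number of minimizers for a generic cost in \cite{Bernard}. Counting itineraries, as in Theorem \ref{Thm_Finite}, is borrowed from the theory of piecewise contractions \cite{Nogueira}.

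\section{Problem Formulation}
Consider the system and the cost function
\begin{equation}
x_{k+1}=f(x_k,u_k), \qquad J=\sum_{k=0}^\infty U(x_k,u_k),
\end{equation}
where $x_k\in\mathbb{R}^n$ and the \textit{mode} $u_k$ belongs to a finite set $\mathcal{U}$ with $M\geq2$ elements. A \textit{policy} is any map $h:\mathbb{R}^n\to\mathcal{U}$, and its cost from the initial state $x$ is $V_h(x)\in[0,\infty]$. Accuracy is measured on a compact set $\Omega$. The closed unit ball is denoted with $\mathbb{B}$; its radius is only a normalization.

\begin{Assumption}\label{Assum}
For each mode, $f(0,u)=0$ and $f(\cdot,u)$ is Lipschitz on $\mathbb{B}$ with constant $L\geq2$. Outside $\mathbb{B}$, the dynamics are arbitrary and $U$ is a fixed function with a positive lower bound.
\end{Assumption}

On $\mathbb{B}$, the utility ranges over the Banach space $\mathcal{E}$ of functions that are $C^2$ in $x$ and satisfy $U(0,u)=0$ and $\nabla U(0,u)=0$ for every $u$. Its norm is $\|U\|=\max_{x,u}|\nabla^2U(x,u)|$.

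\begin{Def}
For $b\geq2$, the pair $(U,h)$ is $b$-admissible if $\|U\|\leq b$ and
\[
U(x,u)\geq b^{-1}\min(|x|^2,1)\ \text{everywhere},\qquad V_h(x)\leq b|x|^2\ \text{on }\mathbb{B},\qquad V_h\leq b\ \text{on }\Omega.
\]
It is admissible if it is $b$-admissible for some $b$. The set of utilities that belong to some $b$-admissible pair is denoted with $\mathcal{A}_b$.
\end{Def}

This is the exponentially stable form of admissibility in \cite{Heydari}: the upper bound on the value function is quadratic near the origin.

\begin{Def}[\cite{HSY}]
A Borel subset of a Banach space is shy if some compactly supported probability measure vanishes on all its translates. Subsets of such sets are also called shy. A property holds for almost every element if it holds outside a shy set.
\end{Def}

A countable union of shy sets is shy, a shy set has no interior, and in finite dimensions shy means Lebesgue null \cite{HSY}.

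\begin{Not}
The letter $C$ denotes positive constants that may change from line to line. Through Section \ref{Sec_Main}, they depend only on $b,L,n,M$.
\end{Not}

\section{ADP-based Solutions}
Adaptive dynamic programming (ADP) is built on the Bellman operator
\[
(\mathcal{T}V)(x)=\min_{u\in\mathcal{U}}\Big(U(x,u)+V\big(f(x,u)\big)\Big).
\]
A policy attaining this minimum is called \textit{greedy} for $V$. For nonnegative utilities, the optimal value function satisfies $V^*=\mathcal{T}V^*$, and every policy $h^*$ that is greedy for $V^*$ is optimal \cite{Bertsekas}. One such policy is fixed.

Given $h^0$, PI alternates between evaluation and update:
\begin{equation}
V^i=V_{h^i},\qquad h^{i+1}(x)\in\argmin_{u\in\mathcal{U}}\Big(U(x,u)+V^i\big(f(x,u)\big)\Big). \label{PI}
\end{equation}
All results below allow arbitrary choices among minimizers. If $V\geq0$, $\mathcal{T}V\leq V$, and $h$ is greedy for $V$, then summation along the trajectory of $h$ gives $V_h\leq V$, as in \cite[Lemma 1]{Heydari}. One more Bellman step gives $V_h\leq\mathcal{T}V$. Hence,
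\begin{equation}
V^*\leq V^{i+1}\leq\mathcal{T}V^i\leq V^i. \label{Mono}
\end{equation}

\begin{Not}
Let $e_i=V^i-V^*$ wherever $V^*$ is finite, and $E_i=\sup_\Omega e_i$. Let $Q(x,u)=U(x,u)+V^*(f(x,u))$. The gap $G(x)$ is the second smallest of the $M$ numbers $Q(x,u)$, counted with multiplicity, minus the smallest. A state with $G(x)=0$ is called a tie.
\end{Not}

Let $U\in\mathcal{A}_b$ and $\gamma=1-b^{-2}$. On $\mathbb{B}$, one has
\begin{equation}
b^{-1}|x|^2\leq V^*(x)\leq b|x|^2,\qquad V^*\big(f(x,h^*(x))\big)\leq\gamma V^*(x). \label{Decay}
\end{equation}
An optimal trajectory with $V^*(x_0)<1/b$ never leaves $\mathbb{B}$. Also, $\|U'-U\|\leq\delta$ implies $|U'-U|\leq b\delta U$, so each value function changes by a relative amount of at most $b\delta$. Therefore $V^*(x)$ is continuous in $U$, the set $\mathcal{A}_b$ is closed, and $\bigcup_b\mathcal{A}_b$ is open.

Finally, consider two utilities $U$ and $U'$. Let $(x_k,u_k)$ and $(x_k',u_k')$ start with the same pair $(x,u)$ and continue optimally for $U$ and $U'$, respectively. Using each as a competitor in the other problem gives
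\begin{equation}
\sum_{k\geq0}(U'-U)(x_k',u_k')\leq Q'(x,u)-Q(x,u)\leq\sum_{k\geq0}(U'-U)(x_k,u_k). \label{Compare}
\end{equation}
The same comparison holds for the optimal values, with any two optimal trajectories from $x$. The sums converge absolutely wherever they are used below.

\section{Convergence Analysis of Policy Iteration}\label{Sec_Main}
The analysis addresses two questions. 1- At which time steps does PI have to spend an iteration? 2- How many such steps can an optimal trajectory contain? The first lemma answers the first question, using only the nonnegativity of $U$. Its part (a) is the known bound of \cite{Granzotto}.

\begin{Lem}\label{Lem_Chain}
Let $x_0,x_1,\dots$ be a trajectory of $h^*$ with $V^*(x_0)<\infty$.

(a) One has $e_{i+k}(x_0)\leq e_i(x_k)$.

(b) If fewer than $m$ indices $j<k$ satisfy $G(x_j)\leq e_i(x_{j+1})$, then $e_{i+m}(x_0)\leq e_i(x_k)$.
\end{Lem}
\textit{Proof}: Using the mode $h^*(x_j)$ in (\ref{Mono}) gives, for every $p$,
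\begin{equation}
e_{p+1}(x_j)\leq e_p(x_{j+1}), \label{Paid}
\end{equation}
which proves (a). Suppose $G(x_j)>e_i(x_{j+1})$ and $p\geq i$. For every $u\neq h^*(x_j)$,
\[
U(x_j,u)+V^p\big(f(x_j,u)\big)\geq V^*(x_j)+G(x_j)>V^*(x_j)+e_p(x_{j+1})=U\big(x_j,h^*(x_j)\big)+V^p(x_{j+1}).
\]
Thus $h^{p+1}(x_j)=h^*(x_j)$, and exact evaluation yields
\begin{equation}
e_{p+1}(x_j)=e_{p+1}(x_{j+1}). \label{Free}
\end{equation}
Start from $e_{i+m}(x_0)$ and move along the trajectory, using (\ref{Paid}) at the indices counted in (b) and (\ref{Free}) at all others. The iteration index drops at most $m-1$ times, so it remains at least $i+1$. The last term is at most $e_i(x_k)$. \qed

\vspace{10pt}
That is, policy evaluation carries an improvement across any stretch without near ties at no extra iteration. The second question calls for a modulus of continuity.

\begin{Lem}\label{Lem_Holder}
There are $\alpha\in(0,1)$ and $\rho_0\in(0,1/b)$, depending only on $b$ and $L$, such that for $U\in\mathcal{A}_b$ and $|x|,|y|\leq\rho\leq\rho_0$,
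\[
|Q(x,u)-Q(y,u)|\leq C\rho^2\big(|x-y|/\rho\big)^\alpha .
\]
The same estimate holds for $V^*$.
\end{Lem}
\textit{Proof}: Let $x_k$ start at $x$ with mode $u$ and continue optimally, and let $y_k$ start at $y$ and use the same modes. For small $\rho_0$, (\ref{Decay}) gives $|x_k|\leq C\gamma^{k/2}\rho$. Put $\zeta=|x-y|/\rho$. Since both values of $Q$ are at most $C\rho^2$, one may assume $0<\zeta\leq\sqrt\gamma/L$.

Let $T\geq1$ be the largest integer with $L^T\zeta\leq\gamma^{T/2}$. By induction, for small $\rho_0$ both trajectories stay in $\mathbb{B}$ up to time $T$, with $|x_k-y_k|\leq L^k\zeta\rho$. Continuing optimally from $y_T$ gives
\[
Q(y,u)-Q(x,u)\leq C\rho^2\sum_{k<T}L^k\zeta+b|y_T|^2\leq C\rho^2\gamma^{T/2}\leq C\rho^2\zeta^\alpha,
\]
where $\alpha$ is defined by $(\sqrt\gamma/L)^\alpha=\sqrt\gamma$. Exchanging $x$ and $y$, and minimizing over $u$, completes the proof. \qed

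\vspace{10pt}
For the rest of this section, $m$ is the smallest integer exceeding $n/\alpha$, and $\gamma_1=(1+\gamma)/2$.

A random perturbation is now constructed. For integers $s\geq0$, let $\Sigma_s=\{2^{-s-1}<|x|\leq2^{-s}\}$. Given $\vartheta\in(0,1/16)$, select finitely many points $p_j\in\Sigma_0$ whose $\vartheta$-balls cover $\Sigma_0$. Select a smooth $\psi:\mathbb{R}^n\to[0,1]$ equal to one for $|x|\leq\vartheta$ and zero for $|x|\geq2\vartheta$. Define the \textit{bumps} $\phi_{s,j}(x)=\psi(2^sx-p_j)$.

Two points in the support of one bump satisfy $|y-y'|\leq16\vartheta|y|$. By Lemma \ref{Lem_Holder} and (\ref{Decay}), $\vartheta$ can be fixed so that, for every $U\in\mathcal{A}_b$,
\begin{equation}
V^*(y')>\gamma_1V^*(y)\quad\text{whenever $y,y'$ lie in the support of one bump and }|y|\leq\rho_0/2. \label{Sep}
\end{equation}
With independent $\xi_{s,j,u}$, uniform on $[-1,1]$, let
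\begin{equation}
U=U_0+\sigma\Phi,\qquad \Phi(x,u)=\kappa\sum_{s,j}\frac{4^{-s}}{s+1}\,\xi_{s,j,u}\,\phi_{s,j}(x),\qquad x\in\mathbb{B}, \label{Random}
\end{equation}
where $U_0\in\mathcal{E}$ and $\sigma\in(0,1]$ are arbitrary. The supports have bounded overlap, and the terms with index $s$ have Hessians of size $O(1/(s+1))$. Hence the series converges in $\mathcal{E}$ uniformly in $\xi$, and its law has compact support. The constant $\kappa>0$ is fixed so that $\|\Phi\|\leq1$. The perturbation is smooth away from the origin and has zero Hessian at the origin.

\begin{Lem}\label{Lem_Prob}
Fix points $y_l\in\Sigma_{s_l}$ with $|y_l|\leq\rho_0/4$, $l=1,\dots,m$, and $0<\eta\leq\gamma_1-\gamma$. Under (\ref{Random}), the closed event
\begin{equation}
U\in\mathcal{A}_b,\qquad G(y_l)\leq\eta V^*(y_l)\ \ (l\leq m),\qquad V^*(y_{l+1})\leq\gamma_1V^*(y_l)\ \ (l<m) \label{Event}
\end{equation}
has probability at most $C\prod_{l=1}^m\big(\eta(s_l+1)/\sigma\big)$.
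\end{Lem}
\textit{Proof}: At the expense of a factor $M^{2m}$, fix modes $u_l\neq v_l$ and add to the event the requirement that $Q(y_l,u_l)$ and $Q(y_l,v_l)$ are at most $(1+\eta)V^*(y_l)$. Assume this event is nonempty. Select a bump $\phi_l$ of scale $s_l$ with $\phi_l(y_l)=1$. Its support lies in $\{|x|\leq\rho_0/2\}$ and, by (\ref{Sep}), contains no other $y_j$. In particular, these bumps are distinct.

Let $t_l$ be the coefficient of $\phi_l$ in $\sigma\Phi(\cdot,u_l)$, and freeze all other coefficients. The $t_l$ are independent and uniform on intervals of length $2\kappa\sigma4^{-s_l}/(s_l+1)$. Let $t$ and $t'$ be two coefficient vectors in the event.

For either vector, consider the trajectory that leaves $y_l$ with mode $u_l$ or $v_l$ and continues optimally. Its first step costs at least $b^{-2}V^*(y_l)$, so
\[
V^*(x_1)\leq(\gamma+\eta)V^*(y_l)\leq\gamma_1V^*(y_l).
\]
Afterwards, $V^*$ decreases by the factor $\gamma$ or more at each step. By (\ref{Sep}), from time one onward the trajectory avoids the supports of $\phi_1,\dots,\phi_l$ and visits each of the remaining supports at most once. With $D_l=Q(y_l,u_l)-Q(y_l,v_l)$, inequality (\ref{Compare}) therefore gives
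\[
\big|D_l(t')-D_l(t)-(t_l'-t_l)\big|\leq2\sum_{j>l}|t_j'-t_j|.
\]
On the event, $|D_l|\leq\eta b|y_l|^2$ and $|y_j|\leq b|y_l|$ for $j>l$. Induction downward from $l=m$ gives $|t_l'-t_l|\leq C\eta|y_l|^2\leq C\eta4^{-s_l}$. The section of the event thus lies in a box with these side lengths, and Fubini's theorem completes the proof. \qed

\vspace{10pt}
Near ties at successive levels of $V^*$ are thus about as unlikely as if they were independent. The next lemma makes this uniform over the continuum of initial states. Let
\[
S=\{x:V^*(x)<\rho_0^2/(64b)\}.
\]
This set is invariant under $h^*$ and is contained in $\{|x|\leq\rho_0/8\}$.

\begin{Lem}\label{Lem_Few}
There are $K\geq1$, depending only on $b,L,n,M$, and closed sets $F_\tau\subset\mathcal{E}$, $\tau=1,2,\dots$, independent of $U_0$ and $\sigma$, with the following properties.

(a) Under (\ref{Random}), $\mathbb{P}(U\in F_\tau)\leq C\sigma^{-m}e^{-\tau}$.

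(b) Let $U\in\mathcal{A}_b\setminus F_\tau$, $x_0\in S$, and $V^*(x_0)\geq\exp(-e^\tau)$. Then fewer than $m$ indices $k$ of the optimal trajectory satisfy both
\begin{equation}
V^*(x_k)\geq e^{-\tau}V^*(x_0)\quad\text{and}\quad G(x_k)\leq e^{-K\tau}V^*(x_k). \label{NearTie}
\end{equation}
\end{Lem}
\textit{Proof}: Put $\eta=e^{-K\tau}$. Suppose that $U\in\mathcal{A}_b$ and that indices $k_1<\dots<k_m$ satisfy (\ref{NearTie}) for some $x_0$ as in (b). By (\ref{Decay}),
\[
k_m\leq T:=\lfloor\tau/\log(1/\gamma)\rfloor,\qquad |x_{k_l}|\geq b^{-1}e^{-\tau/2}|x_0|,\qquad x_0\in\Sigma_s\ \text{with }s\leq Ce^\tau.
\]
In each of these shells, fix in advance a net of mesh $\zeta2^{-s}$ with at most $C\zeta^{-n}$ points, where
\[
\zeta=\kappa_1\eta^{1/\alpha}L^{-T}e^{-\tau/2}.
\]
Apply the modes of the optimal trajectory to the net point nearest to $x_0$, and let $y_l$ be the state at time $k_l$. For small $\kappa_1$ this trajectory stays in $\mathbb{B}$ up to time $T$, and $|y_l-x_{k_l}|\leq2b\kappa_1\eta^{1/\alpha}|x_{k_l}|$. By Lemma \ref{Lem_Holder}, $\kappa_1$ can be fixed independently of $K$ and $\tau$ so that $|y_l-x_{k_l}|\leq|x_{k_l}|/2$ and
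\[
\max_u|Q(y_l,u)-Q(x_{k_l},u)|\leq\tfrac14\eta V^*(x_{k_l}).
\]
It follows that $G(y_l)\leq2\eta V^*(y_l)$ and $V^*(y_{l+1})\leq\gamma\frac{4+\eta}{4-\eta}V^*(y_l)$. For large $K$, the event (\ref{Event}) therefore holds with $2\eta\leq\gamma_1-\gamma$ in place of $\eta$. Moreover, $0<|y_l|\leq\rho_0/4$ and $s_l+1\leq Ce^\tau$.

The tuple $(y_l)$ is determined by a net point, $T$ modes, and $m$ times. Hence it belongs to a fixed list of at most
\[
Ce^\tau\zeta^{-n}M^T(T+1)^m\leq Ce^{C_1\tau}\eta^{-n/\alpha}
\]
tuples obeying these bounds on $|y_l|$ and $s_l$, with $C_1$ independent of $K$. Define $F_\tau$ as the union of the corresponding events, so that (b) holds. By Lemma \ref{Lem_Prob},
\[
\mathbb{P}(U\in F_\tau)\leq C\sigma^{-m}\exp\big((C_1+m)\tau-K(m-n/\alpha)\tau\big).
\]
Since $m>n/\alpha$, a large $K$ gives (a). \qed

\vspace{10pt}
The main result can now be proved.

\begin{Thm}\label{Thm_Main}
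Let Assumption \ref{Assum} hold.

(a) For almost every $U\in\mathcal{E}$, the following is true. Whenever $(U,h^0)$ is $b$-admissible, the policy iteration (\ref{PI}) satisfies
\[
\sup_{x\in\Omega}\big(V^i(x)-V^*(x)\big)\leq\exp(-q^{\,i})
\]
for all sufficiently large $i$, where $q>1$ depends only on $b,L,n,M$.

(b) Fix $b$, $U_0\in\mathcal{E}$, and $\sigma,\delta\in(0,1]$, and draw $U$ from (\ref{Random}). Outside an event of probability at most $\delta$, one has $E_i\leq\epsilon$ whenever $(U,h^0)$ is $b$-admissible, $0<\epsilon<e^{-e}$, and
\[
i\geq C\Big(\log\log\frac1\epsilon+\log\frac1{\sigma\delta}\Big).
\]
\end{Thm}
\textit{Proof}: Suppose that $(U,h^0)$ is $b$-admissible and $U\notin F_\tau$ for all $\tau\geq\tau_0$. Fix $\epsilon$ and let $\tau_1=\lceil\max\{\tau_0,K,\log\log(1/\epsilon)\}\rceil$. The main step is the following implication, for integers $\tau\geq\tau_1$:
\begin{equation}
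e_i\leq\max\{e^{-K\tau}V^*,\epsilon\}\ \text{on }S\quad\Longrightarrow\quad e_{i+m}\leq\max\{e^{-(K+1)\tau}V^*,\epsilon\}\ \text{on }S. \label{Boot}
\end{equation}
Let $\eta=e^{-K\tau}$ and $x_0\in S$. If $\eta V^*(x_0)\leq\epsilon$, the conclusion at $x_0$ follows from (\ref{Mono}). Otherwise $V^*(x_0)>\epsilon\geq\exp(-e^\tau)$. Follow the optimal trajectory to the first index $k$ at which
\[
V^*(x_k)<e^{-\tau}V^*(x_0)\quad\text{or}\quad\eta V^*(x_k)\leq\epsilon .
\]
For $j<k$ one has $e_i(x_{j+1})\leq\eta V^*(x_j)$. Thus every index counted in Lemma \ref{Lem_Chain}(b) satisfies (\ref{NearTie}), and there are fewer than $m$ of them. Hence,
\[
e_{i+m}(x_0)\leq e_i(x_k)\leq\max\{\eta e^{-\tau}V^*(x_0),\epsilon\},
\]
which proves (\ref{Boot}).

By Lemma \ref{Lem_Chain}(a) and (\ref{Decay}), $e_i\leq b^2\gamma^iV^*$ on $S$. The premise of (\ref{Boot}) therefore holds with $\tau=\tau_1$ after at most $C\tau_1$ iterations. Each further block of $m$ iterations replaces $\tau$ with
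\[
\tau+\lfloor\tau/K\rfloor\geq\big(1+1/(2K)\big)\tau .
\]
After $C\log\log(1/\epsilon)$ blocks, $\tau\geq\log(1/\epsilon)$, and so $e_i\leq\epsilon$ on $S$.

Every step outside $S$ costs at least $\rho_0^2/(64b^3)$, while $V^*\leq b$ on $\Omega$. Optimal trajectories from $\Omega$ thus enter $S$ within $C$ steps. Another use of Lemma \ref{Lem_Chain}(a) gives
\begin{equation}
E_i\leq\epsilon\quad\text{for all }i\geq C\big(\tau_0+\log\log(1/\epsilon)\big). \label{Count}
\end{equation}
By Lemma \ref{Lem_Few}(a), the union of the $F_\tau$ over $\tau\geq\tau_0$ has probability at most $\delta$ for some $\tau_0\leq C(1+\log(1/(\sigma\delta)))$. This proves (b).

For (a), take $\sigma=1$. The Borel set of utilities lying in infinitely many $F_\tau$ has probability zero for every $U_0$, so it is shy. The union of these sets over integer $b$ is also shy. Outside this union, (\ref{Count}) holds with a finite $\tau_0$. Solving for $\epsilon$ gives $E_i\leq\exp(-e^{i/C-\tau_0})$ for large $i$, and $q=e^{1/(2C)}$ suffices. \qed

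\vspace{10pt}
In part (b), admissibility is automatic if $(U_0,h^0)$ is $(b/2)$-admissible and $\sigma\leq1/b$. The size of the perturbation affects only an initial delay. The error is measured against the optimal value of the perturbed problem.

\section{Convergence Analysis for Homogeneous and Discounted Problems}
The perturbation (\ref{Random}) acts independently at different distances from the origin. This section shows that superlinear convergence also holds when the cost has to be the same at all scales, and is as smooth as desired.

Let the state be $x=(r,z)$, with $r>0$ and $z$ in a compact set $Z\subset\mathbb{R}^d$, and let
\begin{equation}
r_{k+1}=\beta(z_k,u_k)\,r_k,\qquad z_{k+1}=g(z_k,u_k),\qquad U(x,u)=r\,c(z,u), \label{Hom}
\end{equation}
where $\beta>0$ and $g:Z\times\mathcal{U}\to Z$ are Lipschitz in $z$. A constant $\beta<1$ gives a discounted problem on $Z$. A switched linear system $x_{k+1}=A_{u_k}x_k$ with invertible matrices and a utility homogeneous of degree two is obtained with $r=|x|^2$ and $z=x/|x|$.

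The cost $c$ ranges over any separable Banach space $\mathcal{F}$ of functions such that restriction to $Z\times\mathcal{U}$ is continuous into the Lipschitz functions, with range uniformly dense in the continuous functions. Examples are $C^k$, $k\geq1$, on a ball containing $Z$, and the real power series converging absolutely on a closed polydisc with $Z$ in its interior.

The functions $V^*,Q,G$ are proportional to $r$, and their values at $r=1$ are written as functions of $z$. Let $\mathcal{C}_b$ be the closed set of costs with $c\geq1/b$, Lipschitz norm at most $b$, and $V^*(z)\leq b$ on $Z$. A cost is called admissible if it lies in some $\mathcal{C}_b$. It then lies in the interior of $\mathcal{C}_{2b}$. For a finite \textit{word} $w$ of modes, $g_w$ denotes the corresponding composition. A point is \textit{periodic} if $g_w(z)=z$ for some nonempty $w$.

Constants may now depend on the system (\ref{Hom}). For $c\in\mathcal{C}_b$, $V^*$ again decreases by the factor $\gamma=1-b^{-2}$ or more along optimal trajectories. Hence $r_k\leq C\gamma^k$ if $r_0=1$ and all modes after the first are optimal. Two trajectories from $(1,z)$ and $(1,z')$ with equal modes are at most $L_1^k|z-z'|$ apart, for some $L_1\geq2$. Copying $T$ modes, as in Lemma \ref{Lem_Holder}, bounds $|Q(z,u)-Q(z',u)|$ by $C(L_1^T|z-z'|+\gamma^T)$. Balancing the two terms gives an $\alpha>0$ such that
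\begin{equation}
|Q(z,u)-Q(z',u)|\leq C|z-z'|^\alpha\quad\text{for all }c\in\mathcal{C}_b. \label{Holder2}
\end{equation}
By (\ref{Compare}), $Q$ is also jointly continuous on $Z\times\mathcal{C}_b$.

\begin{Lem}\label{Lem_Shy}
(a) For each $z\in Z$, the set of $c\in\mathcal{C}_b$ for which $z$ is a tie is shy.

(b) Let $m\geq1$, let $Y\subset Z$ be compact with Hausdorff dimension less than $m\alpha$, and let $w_1,\dots,w_m$ be words, possibly empty. The set of $c\in\mathcal{C}_b$ for which $g_{w_1}(z),\dots,g_{w_m}(z)$ are distinct nonperiodic ties for some $z\in Y$ is shy.
\end{Lem}
\textit{Proof}: (a) Fix $u\neq v$. Select $T$ so that $\sum_{k>T}r_k\leq1/4$ on all optimal trajectories with $r_0=1$ and $c\in\mathcal{C}_b$. Select a continuous $\phi:Z\times\mathcal{U}\to[0,1]$ with $\phi(z,u)=1$ that vanishes at the finitely many other pairs whose state is reachable from $z$ in $0,\dots,T$ steps. Select $\tilde\phi\in\mathcal{F}$ so close to $\phi$ that $\|\tilde\phi-\phi\|_\infty\sum_kr_k\leq1/4$ on all these trajectories.

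Suppose that $u$ and $v$ are both optimal at $z$ for two costs $c$ and $c+t\tilde\phi$ in $\mathcal{C}_b$, with $t>0$. An optimal policy for $c$ that selects $v$ at $z$ shows that $V^*(z)$ increases by at most $t/2$. An optimal policy for $c+t\tilde\phi$ that selects $u$ at $z$ shows that it increases by at least $3t/4$. This is a contradiction. The closed set of costs with this tie thus meets each line parallel to $\tilde\phi$ at most once, and is shy.

(b) Fix modes $u_l\neq v_l$ and distinct nonperiodic points $p_1,\dots,p_m$. Reachability by nonempty words is a strict partial order on these points. Relabel all the data so that $p_j$ is reachable from $p_l$ only if $j>l$.

Given $T$, select disjoint open neighborhoods $B_l'$ of the $p_l$ in $Z$ such that no word of length $1,\dots,T$ maps a point of $B_l'$ into $B_j'$ with $j\leq l$. Select closed neighborhoods $B_l\subset B_l'$ of the $p_l$, and continuous $\phi_l$ with values in $[0,1]$, equal to one on $B_l\times\{u_l\}$ and zero outside $B_l'\times\{u_l\}$. Select $\tilde\phi_l\in\mathcal{F}$ within $\gamma^T$ of $\phi_l$ in the supremum norm.

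Put $D_l(y;c)=Q(y,u_l)-Q(y,v_l)$. If $c$ and $c'=c+\sum_jt_j\tilde\phi_j$ are in $\mathcal{C}_b$ and $y_l\in B_l$, then (\ref{Compare}) gives
\[
\big|D_l(y_l;c')-D_l(y_l;c)-t_l\big|\leq C\sum_{j>l}|t_j|+C\gamma^T|t|,
\]
where $C$ may depend on $m$ but not on $T$. Downward induction bounds $|t|$ by a constant times $\max_l|D_l(y_l;c')-D_l(y_l;c)|+\gamma^T|t|$. Fixing a large $T$ leads to
\begin{equation}
|t|\leq C\max_l\big|D_l(y_l;c')-D_l(y_l;c)\big|. \label{Inverse}
\end{equation}

Let $\mathcal{B}$ be the closed set of $c\in\mathcal{C}_b$ having a witness $z\in Y$ with $g_{w_l}(z)\in B_l$ and $D_l(g_{w_l}(z);c)=0$ for all $l$. Fix any $c_0\in\mathcal{F}$. If $c_0+\sum t_j\tilde\phi_j$ and $c_0+\sum t_j'\tilde\phi_j$ lie in $\mathcal{B}$, with witnesses $z$ and $z'$, then (\ref{Holder2}) and (\ref{Inverse}) give $|t-t'|\leq C'|z-z'|^\alpha$, with $C'$ depending also on the words. The set of such $t$ is therefore an $\alpha$-H\"older image of a subset of $Y$. Its Hausdorff dimension is less than $m$, so it is Lebesgue null in $\mathbb{R}^m$. Hence $\mathcal{B}$ is shy.

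By second countability, countably many of the neighborhoods $B_1\times\dots\times B_m$ cover all tuples of distinct nonperiodic points. There are finitely many choices of the modes, so (b) follows. \qed

\vspace{10pt}
Let $\bar e_i=\sup_x e_i(x)/V^*(x)$ be the relative error over the whole state space. Lemma \ref{Lem_Chain}(a) gives $\bar e_i\leq\gamma^i\bar e_0$.

\begin{Thm}\label{Thm_Hom}
Suppose that (\ref{Hom}) has at most countably many periodic points. For almost every admissible $c\in\mathcal{F}$, there is an integer $m$ such that every trajectory, under any sequence of modes, meets ties fewer than $m$ times. If $\bar e_0<\infty$, then for every $\delta>0$,
\[
\bar e_{i+m}\leq\delta\,\bar e_i\quad\text{for all sufficiently large }i.
\]
In particular, $\bar e_i^{\,1/i}\to0$.
\end{Thm}
\textit{Proof}: Fix an integer $b$ and $m>d/\alpha$. Apply Lemma \ref{Lem_Shy}(a) to every periodic point, and Lemma \ref{Lem_Shy}(b) to $Y=Z$ and every tuple of words. Outside a shy subset of $\mathcal{C}_b$, all ties are nonperiodic. Ties met at different times of one trajectory are then distinct, so there are fewer than $m$ of them.

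Fix $T$ with $\gamma^T\leq\delta$. By compactness of $Z$ and continuity of $G$, there is $\eta>0$ such that every trajectory of length $T$ has fewer than $m$ indices with $G\leq\eta V^*$. Once $\bar e_i\leq\eta$, Lemma \ref{Lem_Chain}(b) gives $\bar e_{i+m}\leq\gamma^T\bar e_i$. A union of the shy sets over $b$ completes the proof. \qed

\vspace{10pt}
For switched linear systems the hypothesis holds for Lebesgue almost every tuple $(A_u)$. Indeed, periodic points are unit eigenvectors of products of the matrices. The discriminant of the characteristic polynomial of each product is a nonzero polynomial in the entries, as is seen by taking every $A_u=\mathrm{diag}(1,\dots,n)$.

For contracting modes, the finite termination known for finite state spaces is recovered.

\begin{Thm}\label{Thm_Finite}
Suppose that $\mathrm{diam}\,g_w(Z)\leq C\lambda^k$ for all words of length $k$, where $0<\lambda<1$. For almost every admissible $c\in\mathcal{F}$ and every initial policy with $\bar e_0<\infty$, one has $V^i=V^*$ on the whole state space for some finite $i$.
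\end{Thm}
\textit{Proof}: A fixed point of $g_w$ lies in the image of every power of $g_w$, so each nonempty word has at most one. Hence Theorem \ref{Thm_Hom} applies. Let $c_0$ be an admissible cost for which every trajectory meets fewer than $m$ ties. Select $b$ with $c_0$ interior to $\mathcal{C}_b$, the corresponding $\alpha$, and $T$ with $M^m<\lambda^{-\alpha T}$.

Call a word optimal at $z$ if each of its modes minimizes $Q$ at the state reached so far. For $c_0$, at most $M^m$ words of length $T$ are optimal at any one point, because these words branch only at ties. Failure of optimality is an open condition in $(z,c)$. By compactness, there are $\zeta>0$ and an open neighborhood $\mathcal{N}\subset\mathcal{C}_b$ of $c_0$ with the following property. Given any subset of $Z$ of diameter at most $\zeta$, at most $M^m$ words of length $T$ are optimal at some point of it for some $c\in\mathcal{N}$.

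Let $\mathcal{W}_k$ be the set of words of length $k$ that are optimal at some point for some $c\in\mathcal{N}$. Once $C\lambda^k\leq\zeta$, the property applies to each $g_w(Z)$ with $w\in\mathcal{W}_k$, and gives $|\mathcal{W}_{k+T}|\leq M^m|\mathcal{W}_k|$. The compact sets
\[
Y_k=\bigcup_{w\in\mathcal{W}_k}g_w(Z)
\]
decrease, since a suffix of an optimal word is optimal. Their intersection $Y$ has Hausdorff dimension at most $m\log M/(T\log(1/\lambda))<\alpha$.

The set $Y$ is common to all costs in $\mathcal{N}$. Apply Lemma \ref{Lem_Shy}(b) to $Y$ with the single empty word, and Lemma \ref{Lem_Shy}(a) to the periodic points. For almost every $c\in\mathcal{N}$, the set $Y$ contains no tie. Then $G>\eta V^*$ on $Y_k$ for some $k$ and $\eta>0$. Every optimal trajectory stays in $Y_k$ from time $k$ onward. Once $\bar e_i\leq\eta$, Lemma \ref{Lem_Chain}(b) gives $\bar e_{i+k+1}\leq\gamma^j\bar e_i$ for every $j$, so $\bar e_{i+k+1}=0$.

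By separability, countably many neighborhoods $\mathcal{N}$ cover all such $c_0$, which completes the proof. \qed

\vspace{10pt}
Theorem \ref{Thm_Finite} covers discounted problems whose modes contract a common norm. It also covers undiscounted switched linear systems on the positive orthant with entrywise positive matrices. There, $Z$ is the unit simplex, $r=(\sum_jx^{(j)})^2$, and the diameter bound follows from the contraction of the Hilbert metric by positive matrices \cite{Birkhoff}.

\section{Comparison between Policy and Value Iterations}
VI generates $W^{i+1}=\mathcal{T}W^i$ from $W^0=V^0$. Inequality (\ref{Mono}) gives the comparison $V^i\leq W^i$ of \cite{Heydari}.

A lower bound for VI is elementary. If $\omega\geq0$ satisfies $\omega(f(x,u))\geq\ell\,\omega(x)$ for all $x,u$, with $\ell>0$, then induction gives
\begin{equation}
W^0\geq V^*+\omega\quad\Longrightarrow\quad W^i\geq V^*+\ell^{\,i}\omega. \label{VI}
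\end{equation}
For example, suppose $|f(x,u)|\geq a|x|$ and $V^0\geq(1+a)V^*$ for some $a\in(0,1)$. These conditions persist, with a smaller $a$, under small changes of $U$. Then (\ref{VI}) applies with $\omega=(a/b)\min(|x|^2,1)$ and $\ell=a^2$. Provided $\Omega$ contains a nonzero state, VI needs order $\log(1/\epsilon)$ iterations on all these problems, while PI needs $O(\log\log(1/\epsilon))$ on almost all of them. Likewise, in (\ref{Hom}) one can take $\omega$ proportional to $r$, so VI converges only linearly whenever $V^0\geq(1+a)V^*$.

The next two theorems show that Theorem \ref{Thm_Main} is sharp. In both, $\Omega=\mathbb{B}$. The first embeds in a planar system the familiar finite chain on which PI corrects one state per iteration, cf.\ \cite{Santos}.

\begin{Thm}\label{Thm_Slow}
There are a planar switched linear system, positive definite quadratic utilities, and a constant admissible initial policy such that, for all $i$,
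\[
\tfrac18\,4^{-i}\leq E_i\leq\sup_{\Omega}(W^i-V^*)\leq5\cdot4^{-i}.
\]
\end{Thm}
\textit{Proof}: Write $x=(y,z)$. Let $f(x,0)=(y/2,2z)$, $f(x,1)=f(x,2)=0$, and
\[
U(x,0)=\tfrac34|x|^2,\qquad U(x,1)=|x|^2,\qquad U(x,2)=\tfrac14|x|^2+2(y-z)^2.
\]
Take $h^0\equiv1$, so that $V^0=|x|^2$. Mode $0$ maps $p_k=(2^k,2^{-k})$ to $p_{k-1}$. For $k\geq1$,
\begin{equation}
U(p_k,0)+|p_{k-1}|^2>|p_k|^2,\qquad U(p_k,2)>|p_k|^2. \label{Stuck}
\end{equation}
By induction, $V^i(p_k)=|p_k|^2$ for $k\geq i$. On the other hand, applying mode $0$ for $i$ steps and then mode $2$ gives
\[
V^*(p_i)\leq\tfrac34\sum_{j=1}^i(4^j+4^{-j})+\tfrac12\leq4^i-\tfrac14.
\]
The same argument applies to the scaled points $p_k/|p_i|$, so $E_i\geq1/(4|p_i|^2)\geq4^{-i}/8$.

Along an optimal trajectory from $x_0\in\mathbb{B}$, one has $W^i(x_0)-V^*(x_0)\leq|x_i|^2$. If $i\geq1$ and $x_i\neq0$, only mode $0$ has been used. Write $x_{i-1}=(y,z)$. Since $|x|^2/4\leq V^*(x)\leq|x|^2$, optimality of mode $0$ implies $|x_i|\leq|x_{i-1}|$, that is, $z^2\leq y^2/4$. Hence $|x_i|^2\leq5y^2/4\leq5\cdot4^{-i}$. \qed

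\vspace{10pt}
In the worst case, therefore, the comparison of \cite{Heydari} is exact up to a constant factor, and an exceptional set is unavoidable. The next result shows that no fixed order of convergence, such as the order two of Newton's method, holds generically for all systems.

\begin{Thm}\label{Thm_Sharp}
For every $q>1$, there are a continuous piecewise linear system with $n=4$ and $M=2$, and a nonempty open subset of $\mathcal{E}$, with the following property. For each $U$ in this subset, some admissible initial policy gives $E_i\geq\exp(-q^{\,i})$ for all sufficiently large $i$.
\end{Thm}
\textit{Proof}: Let $\nu$ be a large even integer. Constants in this proof are independent of $\nu$. Let $\Lambda:\mathbb{R}\to[0,1]$ be the continuous function that vanishes outside $(0,1)$ and maps each interval $[j/\nu,(j+1)/\nu]\subset[0,1]$ affinely onto $[0,1]$. For $x=(r,y,z,w)$ and $u\in\{0,1\}$, put
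\[
f(x,u)=\tfrac12\Big(r,\ \frac{y+ur}{\nu},\ r\Lambda(z/r),\ r\Lambda(w/r)\Big),\qquad U_0(x,u)=4|x|^2+ur\big(z+2w-r/2\big),
\]
where the last two components of $f$ are zero if $r=0$. Let $\|U-U_0\|<1/100$. Since $|f(x,u)|^2\leq\frac78|x|^2$ and $U_0\geq|x|^2$, every policy is admissible.

The set $\mathcal{K}=\{0<r\leq1/2,\ 0\leq y,z,w\leq r\}\subset\mathbb{B}$ is invariant under both modes. If two of its states differ only in $y$, by $\Delta$, then after $k$ equal modes they differ only in $y$, by $\Delta(2\nu)^{-k}$. Their optimal values thus differ by at most $Cr\Delta$. Consequently, for large $\nu$, the function $D(x)=Q(x,1)-Q(x,0)$ satisfies
\begin{equation}
\big|D(x)-r(z+2w-r/2)\big|\leq r^2/10\quad\text{on }\mathcal{K}. \label{Dapprox}
\end{equation}
Call a state of $\mathcal{K}$ \textit{idle} if $w/r\geq1-1/\nu$. At idle states, $D\geq r^2/2$.

\textit{Step 1: placing one near tie.} Let $\bar x=(\bar r,0,\bar z,\bar w)\in\mathcal{K}$, $t\geq1$, $r=2^t\bar r\leq1/2$, and $|a|\leq r^2/4$. It is claimed that some $x=(r,0,z,w)\in\mathcal{K}$ is taken to $\bar x$ by $t$ steps of mode $0$, with all intermediate states idle, and satisfies
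\begin{equation}
|D(x)-a|\leq C_2\,\nu^{-t}r^2, \label{Place}
\end{equation}
for an absolute constant $C_2\geq1$.

Using inverse branches of $\Lambda$, select $w/r\in[0,1/\nu]$ with $\Lambda^k(w/r)\geq1-1/\nu$ for $1\leq k<t$ and $\Lambda^t(w/r)=\bar w/\bar r$. For any $z\in[0,r]$, let $x_k$ and $x_k'$ start at $x$ with modes $0$ and $1$, respectively, and continue with mode $0$. Both are idle for $1\leq k<t$, so
\[
D(x)=\Psi(z/r)+V^*(x_t')-V^*(x_t),\qquad \Psi=U(x,1)-U(x,0)+\sum_{k=1}^{t-1}\big(U(x_k',0)-U(x_k,0)\big).
\]
The states $x_k'$ and $x_k$ differ only in $y$, by $r(2\nu)^{-k}$. Hence $|D-\Psi|\leq C\nu^{-t}r^2$. Their common $z$-component is $r(\nu/2)^k$-Lipschitz in $z/r$. By the bound on $\partial_y\partial_zU$, the $k$th term of the sum is $Cr^24^{-k}$-Lipschitz, so $\Psi$ is $Cr^2$-Lipschitz. For large $\nu$, (\ref{Dapprox}) gives $\Psi(0)<-r^2/4$ and $\Psi(1)>r^2/4$. Thus $\Psi$ takes the value $a$ at some point. A preimage of $\bar z/\bar r$ under $\Lambda^t$ lies in $[0,1]$ within $\nu^{-t}$ of that point, which proves the claim.

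\textit{Step 2: building chains.} Fix $0<\theta<q-1$, and define
\[
T_{-1}=0,\qquad t_j=1+j+\lceil\theta T_{j-1}\rceil,\qquad T_j=T_{j-1}+t_j .
\]
Then $T_j=O((1+\theta)^j)$ and $T_j+j\leq(2+1/\theta)t_j$. Take $\nu\geq64C_24^{2+1/\theta}$.

Given $i$, put $\rho=2^{-T_i-1}$ and $X_{-1}=(\rho,0,0,0)$. For $j=0,\dots,i$, apply Step 1 with $\bar x=X_{j-1}$, $t=t_j$, and $a=a_j=4^{-j-2}\rho^2$, obtaining a state $X_j$ with first component $2^{T_j}\rho$. The choice of $\nu$ makes the error in (\ref{Place}) at most $a_j/4$. Therefore,
\[
0<a_i/2<D(X_i)<D(X_{i-1})<\dots<D(X_0)<\rho^2/2 .
\]

\textit{Step 3: running PI.} Let $h^0=1$ at the states $X_0,\dots,X_i$ of all the chains, and $h^0=h^*$ elsewhere. The set $\mathcal{K}\cap\{y>0\}$ is invariant and contains none of these states, so every $e_p$ vanishes on it. In particular, $e_p(f(X_j,1))=0$.

Suppose $h^p(X_{j-1})=1$, where $j\geq1$. From $f(X_j,0)$, the policy $h^p$ either uses mode $1$ at one of the intermediate idle states, losing at least $\rho^2/2$, or reaches $X_{j-1}$ and loses $D(X_{j-1})$ there. Thus
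\begin{equation}
e_p\big(f(X_j,0)\big)\geq D(X_{j-1})>D(X_j), \label{Block}
\end{equation}
which forces $h^{p+1}(X_j)=1$. By induction, $h^i(X_i)=1$. Hence $E_i\geq D(X_i)>4^{-i-T_i-3}/2$, which exceeds $\exp(-q^{\,i})$ for large $i$. \qed

\vspace{10pt}
Since open sets are not shy, almost every utility in this open set has an initial policy from which PI needs exactly order $\log\log(1/\epsilon)$ iterations.

\section{Convergence Analysis of Multi-step Look-ahead Policy Iteration}
Multi-step look-ahead PI (MLPI), also studied in \cite{Heydari}, is taken here in the receding-horizon form of \cite{Efroni}. For a fixed depth $N\geq1$, one sets $V^i=V_{h^i}$ and selects $h^{i+1}$ greedy for $\mathcal{T}^{N-1}V^i$.

\begin{Thm}
Theorems \ref{Thm_Main}, \ref{Thm_Hom}, and \ref{Thm_Finite} hold for MLPI, with exceptional sets and constants independent of $N$. Theorem \ref{Thm_Sharp} holds for each fixed $N$. In the example of Theorem \ref{Thm_Slow}, MLPI satisfies $4^{-Ni}/8\leq E_i\leq5\cdot4^{-Ni}$.
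\end{Thm}
\textit{Proof}: Put $\tilde V^i=\mathcal{T}^{N-1}V^i$. Since $\mathcal{T}V^i\leq V^i$, one has $V^*\leq\mathcal{T}\tilde V^i\leq\tilde V^i\leq V^i$. The argument preceding (\ref{Mono}) gives
\[
V^{i+1}\leq\mathcal{T}^NV^i\leq\mathcal{T}V^i .
\]
Thus (\ref{Mono}) and (\ref{Paid}) remain valid. So does (\ref{Free}), because $0\leq\tilde V^p-V^*\leq e_p$. Lemma \ref{Lem_Chain} follows, and the first three theorems use no other property of the algorithm.

In the proof of Theorem \ref{Thm_Sharp}, take $t_j=N+j+\lceil\theta T_{j-1}\rceil$. The $N-1$ optimized steps from $f(X_j,0)$ are then taken at idle states. Hence (\ref{Block}) also holds with $\tilde V^p-V^*$ in place of $e_p$, and the rest of the proof is unchanged.

In the example of Theorem \ref{Thm_Slow}, applying (\ref{Stuck}) $N$ times per iteration gives $V^i(p_k)=|p_k|^2$ for $k\geq Ni$. This yields the lower bound. The upper bound follows from $V^i\leq W^{Ni}$. \qed

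\section{Conclusions}
For deterministic optimal switching, the linear rate of value iteration was shown to be the worst case of policy iteration, while almost every admissible $C^2$ utility gives doubly exponential convergence. The resulting iteration count is optimal on an open set of utilities, with or without a fixed look-ahead. For homogeneous and discounted problems, superlinear convergence is generic when the periodic points are countable, and finite termination is generic when the modes contract. These results count exact iterations and do not account for function approximation. They also leave open whether superlinear convergence holds almost everywhere within the finite-dimensional family of switched linear systems with exactly quadratic utilities.

\end{document}
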